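# Should the local models be coloured? Efficiency of distributed Bayesian estimation in coloured graphical Gaussian models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Gao and Massam estimate the precision matrix of a coloured graphical Gaussian model by averaging the posterior means of local marginal models, each of which inherits the colour constraints. We ask whether the local models should inherit them, and find that doing so can be very costly even though the constraints are true. For homogeneous colourings and positive partial correlations, the loss of asymptotic efficiency is, up to constants, the square of the ratio of buffer to protected vertices in a neighbourhood. Only graphs with two ends, such as the line, are excluded. With $k$-hop neighbourhoods, the loss is thus of exact order $k^{-2}$ on grids. It does not tend to zero on any graph of exponential growth, however the local estimates are reweighted. If the colours are instead ignored locally and used only to combine the estimates, the loss can be made exponentially small in $k$, for every coloured graph with nonnegative partial correlations. None of the bounds depends on the number of variables.

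## 1. INTRODUCTION

This paper is about the use of equality constraints in distributed estimation. The coloured graphical Gaussian models, or RCON models, of Højsgaard and Lauritzen [2008] restrict the precision matrix $K$ in two ways. A missing edge gives a zero entry, and vertices or edges of the same colour give equal entries.

For large uncoloured graphs, Meng et al. [2014] fit a relaxed marginal model on the $k$-hop neighbourhood of each vertex and retain the row of $K$ belonging to its centre. They prove that the asymptotic error of the local estimates decreases with $k$, a property first established for discrete models by Massam and Wang [2013]. Liu and Ihler [2012] study how local estimates should be weighted. Mizrahi et al. [2014] give a general condition for consistency and list tied parameters as a direction for further work.

Li, Gao and Massam [2016] carried the method over to coloured graphs, with $k=1,2$. They keep the colours inside each local model, put a coloured $G$-Wishart prior on it, and average the local posterior means. They prove asymptotic normality for fixed $p$ and consistency for growing $p$, but they do not bound the limiting covariance in terms of the inverse Fisher information.

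Keeping the colours locally looks harmless, since it can only lower the asymptotic variance of each local estimate. It also lets every entry of a given colour influence that estimate, including the entries next to the boundary of the neighbourhood. We will show that the resulting errors do not average out. Our results are as follows.

* On homogeneous graphs, we give matching upper and lower bounds for the loss of efficiency at every radius. The loss is governed by the volume growth of the graph, and the efficiency can be arbitrarily low at all radii simultaneously.
* For arbitrary colourings, we give a corresponding lower bound under weak dependence. We also show that $k$ hops can be exponentially worse than one hop.
* With uncoloured local models, we obtain a loss that decays exponentially in $k$. On tori it suffices to erase the local colours and keep the averaging rule.

For the parameters it retains, a relaxed marginal likelihood is equivalent to a conditional likelihood; see Massam and Wang [2015] for the discrete case. The closest earlier efficiency results are therefore those for pseudo-likelihood. Besag [1977] computed the efficiency of single-site pseudo-likelihood for simple Gaussian fields, and Huang and Ogata [2002] studied larger blocks. Lai and Lim [2015] proved efficiency of block methods under correlation decay, and Chua et al. [2024] obtained closed formulas in one dimension. We know of no earlier two-sided rate in the radius for the estimators considered here.

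That true information about parameters can harm an estimator which is not based on the full likelihood was observed by Henmi and Eguchi [2004] and, for composite likelihood, by Xu et al. [2016]. Our boundary term and its removal are analogous to the edge effect of Guyon [1982] and the tapering of Dahlhaus and Künsch [1987].

The lower bounds rest on one observation. The influence function of an efficient estimator contains no product $X_xX_y$ of nonadjacent variables, whereas each local model contributes such products along its boundary. A walk-sum expansion, as in Malioutov et al. [2006], shows that these contributions have a common sign. A lemma on vertex-transitive graphs shows that they occur all along the boundary. The exponential upper bounds use Chebyshev approximation in the manner of Demko et al. [1984].

Section 2 sets up the local models and the measure of efficiency. Sections 3 and 4 treat coloured local models, for homogeneous and arbitrary colourings respectively. Section 5 treats uncoloured local models, and Section 6 gives explicit examples. Proofs are in the Appendix.

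## 2. Preliminaries

### 2.1 Coloured graphical models

Let $\mathcal G$ be a coloured graph with skeleton $G=(V,E)$, $p$ vertices and maximum degree $\Delta$. A *non-edge* is an ordered pair of distinct nonadjacent vertices. Let $L_G$ be the space of symmetric matrices vanishing on the non-edges. Let $\delta_c$ be the indicator matrix of the colour class $c$, and put
$$K(\eta)=\sum_c\eta_c\delta_c,\qquad L=\{K(\eta):\eta\in\mathbb R^d\}\subset L_G .$$
We observe $n$ independent copies $X^{(1)},\dots,X^{(n)}$ of $X\sim N(0,\Sigma)$, where $\Sigma^{-1}=K=K(\theta)$. We write $\|\cdot\|$ for the Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm. The following condition is in force throughout.

**(1)** The eigenvalues of $K$ lie in $[\kappa_1,\kappa_2]$, with $\kappa_1>0$. We put $\kappa=\kappa_2/\kappa_1$.

### 2.2 Local relaxed marginal models

Fix $k\ge1$ and let $N_i$ be the ball of radius $k$ around $i$. The buffer $B_i$ consists of the vertices of $N_i$ with a neighbour outside $N_i$, and $P_i=N_i\setminus B_i$ is the protected set. All vertices of $B_i$ are at distance exactly $k$ from $i$.

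A matrix entry is *protected* if at least one of its indices lies in $P_i$. We write $H^{(i)}$ for the matrix $H$ with its other entries set to zero. The marginal precision matrix of $X_{N_i}$ has the same protected entries as $K$.

In the *coloured local model*, the precision matrix of $X_{N_i}$ is $H^{(i)}+C$, where $H\in L$ and $C$ is an arbitrary symmetric matrix supported on $B_i\times B_i$. The *uncoloured local model* is defined in the same way with $H\in L_G$. In either case, we take the posterior mean under a fixed $G$-Wishart prior, coloured as the model is, with shape parameter at least $2$.

Let $\tilde\theta^i$ be the estimate, in the coloured local model at $i$, of the colour parameters present in that model. The distributed estimator $\tilde\theta=\tilde\theta_k$ of Li, Gao and Massam has components
$$\sum_i w_{ic}\,\tilde\theta^i_c,\qquad w_{ic}=\frac{\sum_y(\delta_c)_{iy}}{\sum_{x,y}(\delta_c)_{xy}} .\tag{2.1}$$
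Thus each vertex of a colour class contributes its own estimate, and each edge contributes the estimates made at its two ends.

### 2.3 Loss of efficiency

If $\sqrt n(\hat\theta-\theta)$ converges in law to $N(0,A)$ and $I(\theta)$ is the Fisher information of the global model, we define the *loss*
$$\Lambda(\hat\theta)=\max_{a\ne0}\frac{a^tAa}{a^tI(\theta)^{-1}a}-1 .$$
The lowest efficiency over linear functions of $\theta$ is then $1/(1+\Lambda)$.

For a symmetric matrix $H$, let $S_H(x)=\frac12\{\operatorname{tr}(H\Sigma)-x^tHx\}$ be the score in the direction $H$, and let
$$\langle H,H'\rangle=E[S_HS_{H'}]=\tfrac12\operatorname{tr}(H\Sigma H'\Sigma).$$
The associated norm satisfies
$$\frac{\|H\|_F^2}{2\kappa_2^2}\le\|H\|_K^2\le\frac{\|H\|_F^2}{2\kappa_1^2}.\tag{2.2}$$
We say that $a^t\hat\theta$ has *influence matrix* $T_a$ if $\langle T_a,K(\eta)\rangle=a^t\eta$ for all $\eta$ and
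$$\sqrt n\,a^t(\hat\theta-\theta)=n^{-1/2}\sum_jS_{T_a}(X^{(j)})+o_p(1).$$
Let $\Pi$ be the orthogonal projection on $L$, and $\operatorname{dist}$ the distance, for $\|\cdot\|_K$. Then $\|\Pi T_a\|_K^2=a^tI(\theta)^{-1}a$, so
$$\Lambda(\hat\theta)=\max_{a\neq0}\frac{\operatorname{dist}(T_a,L)^2}{\|\Pi T_a\|_K^2}.\tag{2.3}$$
For any nonempty set $\mathcal D$ of non-edges, (2.2) and the Cauchy–Schwarz inequality give
$$\operatorname{dist}(T,L)^2\ge\frac1{2\kappa_2^2|\mathcal D|}\Big(\sum_{(x,y)\in\mathcal D}T_{xy}\Big)^2.\tag{2.4}$$

Let $I_i$ be the diagonal indicator matrix of $P_i$, and let $\Gamma_i$ be $(K_{P_i,P_i})^{-1}$ padded with zeros. Put
$$Q_i=I-\Gamma_iK,\qquad \Phi_iH=H-Q_i^tHQ_i .$$
Then $Q_iX=E[X\mid X_{V\setminus P_i}]$ and $\Phi_iK=K\Gamma_iK$. In particular $Q_i^tKQ_i\preceq K$, so $\|Q_i\|\le\sqrt\kappa$.

**Lemma 2.1.** *(a) The map $\Phi_i$ is an orthogonal projection for $\langle\cdot,\cdot\rangle$. Moreover $\Phi_iH=\Phi_iH^{(i)}$, and $\Phi_iH-H^{(i)}$ is supported on $B_i\times B_i$.*

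*(b) Let $M=L$ for the coloured local model and $M=L_G$ for the uncoloured one. Every linear function of the protected entries of $H\in M$ has the form $\langle\Phi_iU,H\rangle$ with $U\in M$. Its local Bayesian estimate has influence matrix $\Phi_iU$.*

## 3. The Bayesian estimator $\tilde\theta$ when the colouring is homogeneous

We call a coloured graph *homogeneous* if its colour-preserving automorphisms act transitively on its vertices. To let $k$ grow, we consider finite graphs that look locally like a fixed infinite one. Let $\mathbb G$ be an infinite connected homogeneous coloured graph of degree $\Delta$. We will use the following conditions.

**(2)** The graph $\mathcal G$ is homogeneous. Its balls of radius $2k$ are isomorphic, as rooted induced coloured subgraphs, to those of $\mathbb G$.

**(3)** The number of ends of $\mathbb G$ is not two. This number is the supremum, over finite vertex sets $F$, of the number of infinite components of $\mathbb G-F$.

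**(4)** There is $\beta>0$ such that $-K_{xy}/K_{xx}\ge\beta$ on every edge.

Tori satisfy Condition (2) with $\mathbb G=\mathbb Z^\nu$. So do suitable finite quotients of any Cayley graph of a residually finite group. Condition (3) excludes only line-like graphs. Condition (4) says that the partial correlations are positive, and it allows arbitrarily strong dependence.

Under Condition (2), the ratio
$$\iota_k=|B_i|/|P_i|$$
depends only on $\mathbb G$ and $k$. Our main result is that it determines the loss.

**Theorem 3.1.** *Under Conditions (1)–(4), there is an integer $\ell$, depending only on $\mathbb G$, such that for every $k\ge1$*
$$\frac{\beta^{2\ell}}{\kappa^3\Delta^\ell(\Delta+1)^2}\;\iota_k^2\ \le\ \Lambda(\tilde\theta_k)\ \le\ 9\kappa^6(\Delta+1)^3\,\iota_k^2 .$$
*The upper bound needs only Conditions (1) and (2). The lower bound also holds for every estimator $g(\tilde\theta^1,\dots,\tilde\theta^p)$, where $g$ is differentiable and $g(\eta,\dots,\eta)=\eta$ for all $\eta$.*

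Let $v_r$ be the number of vertices in a ball of radius $r$ in $\mathbb G$. We write $\asymp$ when a ratio is bounded above and below by positive constants.

**Corollary 3.1.** *For each $k$, let $\mathcal G_k$ satisfy Conditions (1)–(4), with the same $\mathbb G$, $\kappa$ and $\beta$. Then*
$$\sum_{k=1}^r\Lambda(\tilde\theta_k)^{1/2}\asymp\log v_r .$$
*Consequently, $r^{-1}\sum_{k\le r}\Lambda(\tilde\theta_k)\to0$ if and only if $\mathbb G$ has subexponential growth. On $\mathbb Z^\nu$ with $\nu\ge2$, we have $\Lambda(\tilde\theta_k)\asymp k^{-2}$. On a regular tree of degree at least three, we have $\Lambda(\tilde\theta_k)\asymp1$.*

Without Condition (4), the order $\iota_k^2$ is still attained infinitely often, for almost every parameter.

**Theorem 3.2.** *Let $\mathbb G$ satisfy Condition (3), and let $\mathcal R$ be an infinite set of radii. There is a Lebesgue null set $Z\subset\mathbb R^d$ with the following property. If $\theta\notin Z$ and the graphs $\mathcal G_k$, $k\in\mathcal R$, satisfy Conditions (1) and (2) with fixed $\kappa_1,\kappa_2$, then*
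$$\limsup_{k\in\mathcal R}\ \Lambda(\tilde\theta_k)/\iota_k^2>0 .$$

The constant in the lower bound of Theorem 3.1 may be small. The next result shows that the loss itself can be arbitrarily large.

**Theorem 3.3.** *For every $\alpha>0$, there are a graph $\mathbb G$ with three colours and a parameter $\theta$ with nonnegative partial correlations for which the following holds. For every $k\ge1$, some graph $\mathcal G_k$ satisfies Conditions (1) and (2), with $\kappa_1,\kappa_2$ independent of $k$, and*
$$1/\{1+\Lambda(\tilde\theta_k)\}\le\alpha .$$

**Remark 3.1.** Condition (3) cannot be dropped. On a long cycle with one vertex colour and one edge colour, a buffer consists of two vertices at distance $2k$. The entry of $Q_i^tHQ_i$ joining them is exponentially small in $k$, and so is the loss. Experiments on cycles may therefore miss the phenomenon.

## 4. The Bayesian estimator $\tilde\theta$ under an arbitrary colouring

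We now drop homogeneity, so the number of parameters may be of order $p$. Fix an edge colour $c$. Let $m_i$ be the number of edges of colour $c$ with an end in $P_i$. Let $m_i'$ count the edges $zx$ of colour $c$, with $z\in P_i$ and $x\in B_i$, for which $z$ has a neighbour $y\in B_i$ such that $(x,y)$ is a non-edge. Summing over the vertices with $w_{ic}>0$, put
$$\varphi=\sum_iw_{ic}\frac{m_i'}{m_i},\qquad\psi=\sum_iw_{ic}\frac{|B_i|}{m_i}.$$

**Theorem 4.1.** *Let $K=I-\varepsilon R$, where $R\in L$ has zero diagonal and $0<\beta\le R_{xy}\le1$ on the edges. There is an absolute constant $c_0>0$ such that, if $\varphi>0$ and $|\varepsilon|\le c_0\beta\varphi/(\Delta^4\psi)$, then*
$$\Lambda(\tilde\theta_k)\ge\frac{\varepsilon^2\beta^2\varphi^2}{16\Delta}.$$

**Remark 4.1.** Take a square grid of side at least $8k$ in which the horizontal edges share one colour and nothing else is constrained. The matrix used for the grid in Li, Gao and Massam [2016] satisfies this constraint. Here $m_i\asymp k^2$ and $|B_i|\le4k$. Also $m_i'\ge2k$ when $i$ is more than $k$ steps from the border. Hence $\varphi\asymp\psi\asymp1/k$. For a fixed small $\varepsilon\ne0$, the loss is at least a constant times $k^{-2}$, uniformly in $k$ and in the size of the grid.

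On irregular graphs, local colours cause a second problem: some variables are counted far more often than others. Monotonicity in $k$ then fails badly.

**Theorem 4.2.** *For every multiple $k$ of $8$, there is a tree of maximum degree three, with one vertex colour and unconstrained edges, such that at $K=I$*
$$\Lambda(\tilde\theta_1)\le\frac12,\qquad 1+\Lambda(\tilde\theta_k)\ge\frac{2^{k/8}}{(k+1)^3}.$$

## 5. The Bayesian estimator when the local models are not coloured

Let $\check K^i$ be the matrix of posterior means of the protected entries in the uncoloured local model at $i$. Let $s_k$ be the largest size of a sphere of radius $k$ in $G$.

The direct analogue of (2.1) is the estimator $\bar\theta_k$ whose component $c$ is the average of $\check K^x_{xy}$ over the pairs with $(\delta_c)_{xy}=1$. Equal weights are appropriate under the following condition.

**(5)** For every positive definite matrix in $L$, the entries of its inverse are constant on each colour class.

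This holds whenever the colour classes are the orbits of a group of automorphisms of $G$.

**Theorem 5.1.** *Under Conditions (1) and (5),*
$$\Lambda(\bar\theta_k)\le16\kappa^6s_k\Big(\frac{\kappa-1}{\kappa+1}\Big)^{2k}.$$

On a torus of dimension at least two, with one edge colour per direction and positive partial correlations, erasing the local colours therefore turns a loss of order $k^{-2}$ into an exponentially small one.

For general colourings we use weights computed in the local models. The form $J_i(U,U')=\langle\Phi_iU,U'\rangle$ is the information for the protected entries in the uncoloured local model. Let $\hat J_i$ be its value at the local posterior mean. Split a symmetric matrix into its shares at the vertices,
$$H=\sum_iH_{[i]},\qquad H_{[i]}=\tfrac12(e_ie_i^tH+He_ie_i^t).$$
We define $\check\theta_k$ by the $d$ linear equations
$$\sum_i\hat J_i\big((\delta_c)_{[i]},\ \check K^i-K(\check\theta_k)\big)=0\qquad\text{for every colour }c.\tag{5.1}$$
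Two colours interact in this system only if they occur in a common neighbourhood. To first order, (5.1) is a time-invariance estimating equation in the sense of Baddeley [2000].

**Theorem 5.2.** *Let $\mathcal G$ be any coloured graph, assume Condition (1), and let $q=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. Put*
$$\gamma_k=4\kappa^2s_k^{1/2}q^{2k-1}.$$
*If all partial correlations are nonnegative, one may instead put $\gamma_k=2\kappa^{5/2}q^{k-1}$. Whenever $\gamma_k\le1/2$, the system (5.1) has a unique solution with probability tending to one, and*
$$\Lambda(\check\theta_k)\le4\gamma_k^2 .$$

**Remark 5.1.** The second value of $\gamma_k$ involves neither the degree nor the growth of the graph. The loss of $\check\theta_k$ thus decays exponentially in all the models of Corollary 3.1 and Theorem 3.3, including those in which the loss of $\tilde\theta_k$ does not decay at all.

## 6. Examples

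Under weak dependence, the leading term of the loss can be computed exactly. Let $G$ be vertex- and edge-transitive, with adjacency matrix $A$, one vertex colour and one edge colour. Take $K=I-\varepsilon A$.

Let $n_e$ be the number of centres $i$ for which $P_i$ meets a given edge. For a non-edge $(x,y)$, let $n_{xy}$ count the pairs $(i,z)$ such that $x,y\notin P_i$ and $z\in P_i$ is a common neighbour of $x$ and $y$.

As shown in the proof of Theorem 3.1, the influence matrices are $\sum_i\Phi_i(h_0I+h_1A)$. By symmetry, their part on the diagonal and the edges lies in $L$. At $\varepsilon=0$ they equal $h_0|P_i|I+h_1n_eA$. By (8.3) below, their entry at a non-edge is $-2\varepsilon h_1n_{xy}+O(\varepsilon^2)$. Formula (2.3) then gives
$$\Lambda(\tilde\theta_k)=\lambda_k\varepsilon^2+o(\varepsilon^2),\qquad\lambda_k=\frac4{\Delta n_e^2}\sum_yn_{xy}^2 ,$$
where $x$ is any fixed vertex and the sum is over non-edges $(x,y)$.

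For $k\ge2$ on the square grid, $n_e=2k^2$. There are four vertices $y$ with $n_{xy}=2k$ and four with $n_{xy}=2$. On the $4$-regular tree, $n_e=3^k-1$, and twelve vertices have $n_{xy}=2\cdot3^{k-2}$. For $k=1$ in all the cases below, $n_e=2$ and $n_{xy}$ is the number of common neighbours.

*Table 1: The coefficient $\lambda_k$.*

| Local structure | $k=1$ | $k=2$ | $k=3$ | $k=4$ | general $k\ge2$ |
|---|---|---|---|---|---|
| line | 1 | 0 | 0 | 0 | $0$ |
| square grid | 5 | 1.25 | 0.49 | 0.27 | $4(k^2+1)/k^4$ |
| $4$-regular tree | 3 | 0.75 | 0.64 | 0.61 | $\frac{16}{27}(1-3^{-k})^{-2}$ |

By Theorems 5.1 and 5.2, $\Lambda(\bar\theta_k)=O(\varepsilon^{2k})$ and $\Lambda(\check\theta_k)=O(\varepsilon^{4k-2})$. On the grid and the tree, the uncoloured local models are therefore already better at two hops when $\varepsilon$ is small.

## 7. Conclusion

The stage at which colour constraints are imposed matters. Imposed inside the local models of a homogeneous graph, they give a loss of the order of the squared boundary-to-volume ratio of a neighbourhood. Imposed only when the local estimates are combined, they allow an exponentially small loss.

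Our results have three limitations. They concern the limiting covariance as $n\to\infty$; for small $n$, a coloured local model has the advantage of fewer parameters. For mixed signs, Theorem 3.2 covers almost every parameter, and we have not determined the exceptional set. Finally, we do not know whether the factor $s_k$ can be removed from Theorem 5.2 without a sign condition.

## 8. Appendix

We prove the theorems first and the lemmas at the end. We will use the following standard property of Chebyshev polynomials. For $0<a\le b$ and $j\ge0$, there is a polynomial $g$ of degree at most $j$ with
$$g(0)=1,\qquad\max_{[a,b]}|g|\le2\Big(\frac{\sqrt b-\sqrt a}{\sqrt b+\sqrt a}\Big)^j.\tag{8.1}$$

**Proof of Theorem 3.1.** Write $m=|P_i|$, $b=|B_i|$ and $\Phi=\sum_i\Phi_i$. By transitivity, each vertex lies in exactly $m$ protected sets, so $\sum_iI_i=mI$.

Every colour occurs in every row. The matrix $J=(\langle\Phi_i\delta_c,\delta_{c'}\rangle)_{c,c'}$ is therefore nonsingular, and by transitivity it does not depend on $i$. By Lemma 2.1, $a^t\tilde\theta^i$ has influence matrix $\Phi_iK(J^{-1}a)$. All weights in (2.1) equal $1/p$. The influence matrices of $\tilde\theta$ are thus exactly the matrices $\Phi H$ with $H\in L$.

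*1. Other combinations.* By the delta method, $a^tg(\tilde\theta^1,\dots,\tilde\theta^p)$ has influence matrix $\sum_i\Phi_iH_i$, where $H_i\in L$ and $\sum_iH_i=K(J^{-1}a)$. A colour-preserving automorphism $\sigma$ acts as an isometry for $\|\cdot\|_K$, and it sends this matrix to $\sum_i\Phi_{\sigma(i)}H_i$. The average over $\sigma$ is $p^{-1}\Phi K(J^{-1}a)$, which is the influence matrix of $a^t\tilde\theta$. By convexity of the norm, $a^t\tilde\theta$ has no larger asymptotic variance. It remains to bound $\Lambda(\tilde\theta)$.

*2. The upper bound.* For $H\in L$, put $E_i=\Phi_iH-\frac12(I_iH+HI_i)$. Then $\sum_iE_i=\Phi H-mH$.

Let $B_i'$ consist of $B_i$ and its neighbours. By Lemma 2.1(a), $E_i$ is supported on $B_i'\times B_i'$. Its norm is at most $(2+\kappa)\|H\|\le3\kappa\|H\|$. Hence $\pm E_i$ is dominated, in the positive semidefinite order, by $3\kappa\|H\|$ times the diagonal indicator of $B_i'$. Each vertex lies in $|B_i'|\le(\Delta+1)b$ of these sets, so
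$$\|\Phi H-mH\|\le3\kappa(\Delta+1)b\,\|H\|.$$
Each row of $H$ has Euclidean norm $\|H\|_F/\sqrt p$ and at most $\Delta+1$ nonzero entries. Thus $\sqrt p\,\|H\|\le(\Delta+1)^{1/2}\|H\|_F$, and by (2.2)
$$\operatorname{dist}(\Phi H,L)\le\frac{3\kappa(\Delta+1)^{3/2}\,b\,\|H\|_F}{\sqrt2\,\kappa_1}.$$
On the other hand, $\Phi_iH$ and $H$ have the same rows indexed by $P_i$. Therefore
$$\|\Pi\Phi H\|_K\,\frac{\|H\|_F}{\sqrt2\,\kappa_1}\ge\langle\Phi H,H\rangle=\sum_i\|\Phi_iH\|_K^2\ge\frac{m\|H\|_F^2}{2\kappa_2^2}.$$
Together with (2.3), these give $\Lambda^{1/2}\le3\kappa^3(\Delta+1)^{3/2}b/m$.

*3. The lower bound.* Take $H=K$ and put $\Gamma=\sum_i\Gamma_i$, so that $\Phi K=K\Gamma K$. Since $\Gamma_i\preceq I_i/\kappa_1$, the eigenvalues of $K\Gamma$ lie in $[0,\kappa m]$. Their sum is $pm$. Hence
$$\|\Pi\Phi K\|_K^2\le\|\Phi K\|_K^2=\tfrac12\operatorname{tr}\{(K\Gamma)^2\}\le\tfrac12\kappa pm^2 .$$

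Let $\ell$ be given by Lemma 8.1. Let $\mathcal D$ be the set of ordered pairs at distance between $2$ and $\ell$, so that $|\mathcal D|\le p\Delta^\ell$. At a non-edge, $K\Gamma_iK$ vanishes unless both indices lie in $B_i$. The sum of the entries of $\Phi K$ over $\mathcal D$ is thus $pF_k$, where
$$F_k=\sum_{(x,y)\in\mathcal D\cap(B_i\times B_i)}(K\Gamma_iK)_{xy}$$
does not depend on $i$. By (2.3) and (2.4),
$$\Lambda(\tilde\theta_k)\ge\frac{F_k^2}{\kappa\,\kappa_2^2\,\Delta^\ell m^2}.\tag{8.2}$$
This inequality does not use Condition (4).

Now write $K=\theta_0(I-R)$, where $\theta_0\ge\kappa_1$ is the common diagonal entry. Under Condition (4), $R$ is nonnegative. Its spectral radius equals its largest eigenvalue, which is less than one; in particular $\beta<1$. Expanding $\Gamma_i$ in a Neumann series gives, for $x,y\in B_i$,
$$(K\Gamma_iK)_{xy}=\theta_0\sum_{j\ge1}\ \sum_{z_1,\dots,z_j\in P_i}R_{xz_1}R_{z_1z_2}\cdots R_{z_jy}.$$
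All terms are nonnegative. By Lemma 8.1 and Condition (2), at least $b/(\Delta+1)$ of the pairs in $F_k$ receive a term of size at least $\theta_0\beta^\ell$. Thus $F_k\ge\theta_0\beta^\ell b/(\Delta+1)$, and (8.2) gives the result. ∎

**Proof of Corollary 3.1.** We have $v_{k-1}\le|P_i|\le v_k$ and $|B_i|\le v_k-v_{k-1}$. Every vertex at distance $k+1$ from $i$ has a neighbour in $B_i$. Hence
$$\frac1\Delta\Big(\frac{v_{k+1}}{v_k}-1\Big)\le\iota_k\le\frac{v_k}{v_{k-1}}-1 .$$
The ratios of consecutive volumes lie in $(1,\Delta+1]$, where $x-1\asymp\log x$. Summing over $k$ and applying Theorem 3.1 gives the first assertion. The losses are bounded, so their averages tend to zero if and only if the averages of their square roots do. The two examples follow from the same display. ∎

**Proof of Theorem 3.2.** Let $\Theta$ be the open convex set of $\theta$ for which $K(\theta)$, as an operator on the square-summable functions on $\mathbb G$, has a positive lower bound. Any $\theta$ satisfying the hypotheses lies in $\Theta$, because each finite subset of $\mathbb G$ is copied in some $\mathcal G_k$.

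A shortest path between two vertices of $N_i$ stays within distance $2k$ of $i$. So the function $f_k(\theta)=F_k/|B_i|$ can be computed in $\mathbb G$. It extends holomorphically to the complex parameters whose real part lies in $\Theta$. There, $\|\Gamma_i\|$ is at most the reciprocal of the lower bound of $\operatorname{Re}K(\theta)$. Since $F_k$ has at most $\Delta^\ell|B_i|$ terms, the $f_k$ are locally bounded, uniformly in $k$.

By Montel's theorem, a subsequence of $(f_k)_{k\in\mathcal R}$ converges to a holomorphic function $f$. At a strictly diagonally dominant parameter with negative edge entries, the last step of the proof of Theorem 3.1 gives $f\ge\theta_0\beta^\ell/(\Delta+1)>0$. The zero set $Z$ of $f$ in $\Theta$ is therefore null. For $\theta\notin Z$, the claim follows from (8.2). ∎

**Proof of Theorem 3.3.** Let $\mathbb G$ be the Cartesian product of $\mathbb Z$ and the regular tree of even degree $D\ge4$. Give one colour to the vertices and one to the edges of each factor.

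Let $\mathcal G_k$ be the product of a cycle of length $M>4k+1$ and a finite vertex-transitive $D$-regular graph of girth greater than $4k+1$. Such a graph exists because free groups are residually finite. Let $A$ and $A'$ be the adjacency matrices of the two factors. For $0<\rho<1$, take
$$K=K_\rho\otimes I,\qquad K_\rho=(1+\rho^2)I-\rho A .$$
Condition (1) holds with $\kappa_1=(1-\rho)^2$ and $\kappa_2=(1+\rho)^2$.

Let $t_j$ be the size of a sphere of radius $j$ in the tree. The set $P_i$ is a union of arcs lying in distinct copies of the cycle. For $1\le r\le k$, it contains $t_{k-r}$ arcs with $2r-1$ vertices. Let $\Phi^{[r]}$ denote the operator $\Phi$ for $r$-hop neighbourhoods on the cycle. Then
$$\Phi(A\otimes I)=\sum_{r=1}^kt_{k-r}\,(\Phi^{[r]}A)\otimes I .$$

For $r=1$ we have $\Gamma_i=e_ie_i^t/(1+\rho^2)$, which gives $\Phi^{[1]}A=2AK_\rho/(1+\rho^2)$. For any $r$, each summand of $\Phi^{[r]}A$ has norm at most $2(1+\kappa)$ and is supported on an arc of $2r+1$ vertices. Hence $\|\Phi^{[r]}A\|\le2(1+\kappa)(2r+1)$. Since $t_{k-r}/t_{k-1}\le(D-1)^{1-r}$, the matrix $\Phi(A\otimes I)$ is a positive multiple of
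$$(AK_\rho+E)\otimes I,\qquad\|E\|\le C(\rho)/D ,$$
where $C(\rho)$ depends on neither $k$ nor $M$. Also $\|AK_\rho\otimes I\|_K^2=p$ and $\|E\otimes I\|_K^2\le p\|E\|^2/(2\kappa_1^2)$. The term $E$ therefore changes the angle with $L$ by $O(1/D)$, uniformly in $k$ and $M$.

The matrix $I\otimes A'$ is orthogonal to every matrix of the form $H\otimes I$. The angle between $AK_\rho\otimes I$ and $L$ is thus the angle between $AK_\rho$ and the span of $K_\rho$ and $I$ on the cycle. We diagonalize $A$ and let $M\to\infty$. The squared cosine of this angle tends to the squared correlation, for $\xi$ uniform on $[0,2\pi]$, between $\cos\xi$ and
$$\frac1{1+\rho^2-2\rho\cos\xi}=\frac1{1-\rho^2}\Big(1+2\sum_{j\ge1}\rho^j\cos j\xi\Big).$$
That squared correlation is $\rho^2/\sum_{j\ge1}\rho^{2j}=1-\rho^2$, the classical efficiency of pseudo-likelihood for a first-order autoregression.

By (2.3), $1/(1+\Lambda)$ is at most the squared cosine of the angle between $\Phi(A\otimes I)$ and $L$. It suffices to choose $\rho$ with $1-\rho^2<\alpha$, and then $D$ and $M$ large. ∎

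**Proof of Theorem 4.1.** Put $t=|\varepsilon|\Delta$. Since $\varphi\le\Delta\psi$, we have $t\le c_0$. All implied constants below are absolute. Write $|H|_\infty$ for the largest absolute entry of $H$.

By the Neumann series, the columns of $\Sigma-I$ have $\ell^1$ norm $O(t)$. For $x\in P_i$ we have $Q_ie_x=0$. For $x\notin P_i$,
$$Q_ie_x=e_x+\varepsilon\Gamma_iRe_x=e_x+\varepsilon I_iRe_x+O(t^2)\quad\text{in }\ell^1.\tag{8.3}$$

Let $L_i=\{H^{(i)}:H\in L\}$. The Frobenius projection $\pi_i$ on $L_i$ averages the protected entries of each colour and deletes all other entries. It is therefore a contraction for $|\cdot|_\infty$. For $U\in L_i$, the estimates above give
$$|\pi_i(\Sigma\,(\Phi_iU)\,\Sigma)-U|_\infty=O(t)\,|U|_\infty .$$

By Lemma 2.1, $\tilde\theta^i_c$ has influence matrix $\Phi_iU_i$, where $U_i\in L_i$ satisfies
$$\langle\Phi_iU_i,U\rangle=\operatorname{tr}(\delta_c^{(i)}U)/(2m_i)\qquad\text{for all }U\in L_i.$$
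Equivalently, $\pi_i(\Sigma(\Phi_iU_i)\Sigma)=\delta_c^{(i)}/m_i$. For $c_0$ small, it follows that $|U_i-\delta_c^{(i)}/m_i|_\infty=O(t/m_i)$.

Let $(x,y)$ be a non-edge in $B_i\times B_i$. Since $(U_i)_{xy}=0$, (8.3) yields
$$-(\Phi_iU_i)_{xy}=\frac\varepsilon{m_i}\sum_{z\in P_i}\{R_{xz}(\delta_c)_{zy}+(\delta_c)_{xz}R_{zy}\}+O(t^2/m_i).$$
At all other non-edges, $\Phi_iU_i$ vanishes.

Let $\mathcal D$ be the set of non-edges joined by a path of two edges, at least one of which has colour $c$. Then $|\mathcal D|\le4\Delta|c|$, where $|c|$ is the number of edges of colour $c$. At most $\Delta^2|B_i|$ of these pairs lie in $B_i\times B_i$. The sums over $z$ are nonnegative, and their total over those pairs is at least $2\beta m_i'$. The influence matrix $T=\sum_iw_{ic}\Phi_iU_i$ therefore satisfies
$$\Big|\sum_{\mathcal D}T_{xy}\Big|\ge2|\varepsilon|\beta\varphi-O(\varepsilon^2\Delta^4\psi)\ge|\varepsilon|\beta\varphi$$
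when $c_0$ is small enough.

Finally, (2.2) gives $\|\Pi T\|_K^2=\max_\eta\eta_c^2/\|K(\eta)\|_K^2\le\kappa_2^2/|c|$. With (2.4), we obtain $\Lambda\ge\varepsilon^2\beta^2\varphi^2/(8\kappa_2^4\Delta)$. We may take $\kappa_2=1+t\le2^{1/4}$. ∎

**Proof of Theorem 4.2.** At $K=I$, we have $\Phi_iH=H^{(i)}$, and distinct colours are orthogonal. The unconstrained edge parameters are then estimated efficiently. The vertex parameter has influence matrix $(2/p)\operatorname{diag}(W_x)$, where
$$W_x=\sum_{i:\,x\in P_i}\frac1{|P_i|},\qquad\sum_xW_x=p .$$
Hence $1+\Lambda=p^{-1}\sum_xW_x^2$.

With one hop on a tree, a vertex $x\ne i$ lies in $P_i$ only if $i$ is its sole neighbour, and then $|P_i|\ge2$. So $W_x\le3/2$ and $\Lambda(\tilde\theta_1)\le1/2$.

Let $k=8h$. Take the rooted tree of depth $k$ in which a vertex of depth $j<k$ has two children if
$$j\in\{u,2u,4u:\ h\le u<2h\},$$
and one child otherwise. It has $2^{3h}$ vertices of depth $k$, and $p\le(k+1)2^{3h}$.

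Let $i$ have depth $k$. A vertex of depth $j$ in $N_i$ must descend from the ancestor of $i$ at depth $\lceil j/2\rceil$. Each triple $\{u,2u,4u\}$ has at most one member in $[j/2,j)$, so there are at most $2^h$ such vertices. Thus $|P_i|\le(k+1)2^h$.

The root lies in $P_i$, since it and its only neighbour lie in $N_i$. Therefore $W_{\rm root}\ge2^{2h}/(k+1)$, and $1+\Lambda(\tilde\theta_k)\ge W_{\rm root}^2/p\ge2^h/(k+1)^3$. ∎

**Proof of Theorem 5.1.** Every linear function of $\theta$ has the form $\operatorname{tr}(AK(\theta))$ with $A\in L$. Its estimate is $\sum_i\operatorname{tr}(A_{[i]}\check K^i)$. Let $L_G^\perp$ be the space of symmetric matrices supported on the non-edges, and put
$$\mathcal A_i=\{T:\langle T,H\rangle=\operatorname{tr}(A_{[i]}H)\ \text{for all }H\in L_G\}=\{2K(A_{[i]}+Y)K:\ Y\in L_G^\perp\}.$$
By Lemma 2.1, the influence matrix is $T=\sum_iT_i$, where $T_i$ is the unique element of $\mathcal A_i\cap\Phi_i(L_G)$. Let $T_i^*=2K(A_{[i]}+Y_i^*)K$ be the element of least norm in $\mathcal A_i$. It is the unique element of $\mathcal A_i\cap L_G$.

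*1. The efficient part.* Differentiating Condition (5) shows that $\Sigma H\Sigma$ is constant on colour classes for $H\in L$. Restricting $\frac12\Sigma H\Sigma$ to the diagonal and the edges thus defines a map from $L$ to $L$. This map is injective, hence onto. The preimage of $A$ is $T^*=\sum_iT_i^*$, which therefore lies in $L$.

Since $T-T^*$ is orthogonal to $L_G$, we have $\Pi T=T^*$ and $\operatorname{dist}(T,L)=\operatorname{dist}(T,L_G)$. From $\langle T^*,A\rangle=\|A\|_F^2$ and (2.2), we also get $\|T^*\|_K^2\ge2\kappa_1^2\|A\|_F^2$.

*2. One local model.* Let $\pi$ be the Frobenius projection on $L_G^\perp$, and let $\mathcal KY=\pi(KYK)$. The operator $\mathcal K$ is self-adjoint on $L_G^\perp$, with spectrum in $[\kappa_1^2,\kappa_2^2]$. Moreover $\|2KYK\|_K^2=2\operatorname{tr}(Y\,\mathcal KY)$.

Put $q_1=(\kappa-1)/(\kappa+1)$. The normal equation for $Y_i^*$ is $\mathcal KY_i^*=-\pi(KA_{[i]}K)$. As $\pi A_{[i]}=0$, we may subtract $\frac12(\kappa_1^2+\kappa_2^2)A_{[i]}$ inside $\pi$. This gives
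$$\|\mathcal KY_i^*\|_F\le\tfrac12(\kappa_2^2-\kappa_1^2)\|A_{[i]}\|_F\le2q_1\kappa_2^2\|Ae_i\| .$$

Take $g$ from (8.1), with degree at most $k-1$ on $[\kappa_1^2,\kappa_2^2]$. Put
$$M_i=A_{[i]}+Y_i^*-g(\mathcal K)Y_i^*,\qquad T_i'=2KM_iK\in\mathcal A_i .$$
By the normal equation, $M_i$ is a linear combination of matrices obtained from $A_{[i]}$ by at most $k-1$ applications of $Y\mapsto\pi(KYK)$. Each of its nonzero entries therefore has an index within distance $k-1$ of $i$, and so is protected.

The rows of $KQ_i$ indexed by $P_i$ vanish. Hence $Q_i^tT_i'Q_i=0$, that is, $\Phi_iT_i'=T_i'$. It follows that $T_i$ is the orthogonal projection of $T_i'$ on $\Phi_i(L_G)$, so $\|T_i\|_K\le\|T_i'\|_K$. By Pythagoras' theorem in $\mathcal A_i$,
$$\|T_i-T_i^*\|_K^2\le\|T_i'-T_i^*\|_K^2\le8q_1^{2k-2}\frac{\|\mathcal KY_i^*\|_F^2}{\kappa_1^2}\le32\kappa^2\kappa_2^2q_1^{2k}\|Ae_i\|^2 .$$

*3. Summation.* The matrix $\pi T_i=\pi(T_i-T_i^*)$ is supported on $B_i\times B_i$, and each vertex lies in at most $s_k$ buffers. By (2.2) and the Cauchy–Schwarz inequality,
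$$\operatorname{dist}(T,L_G)^2\le\frac{\|\pi T\|_F^2}{2\kappa_1^2}\le\kappa^2s_k\sum_i\|T_i-T_i^*\|_K^2\le32\kappa^4\kappa_2^2s_kq_1^{2k}\|A\|_F^2 .$$
Dividing by $\|T^*\|_K^2$ completes the proof. ∎

**Proof of Theorem 5.2.** For $H\in L$, let $\Psi H=\sum_i\Phi_iH_{[i]}$. Then
$$H-\Psi H=\sum_iQ_i^tH_{[i]}Q_i=\tfrac12(UW^t+WU^t),$$
where the $i$-th columns of $U$ and $W$ are $u_i=Q_i^te_i$ and $Q_i^tHe_i$. Lemma 8.2 gives $\|W\|_F\le2\sqrt\kappa\,q^{k-1}\|H\|_F$. By (2.2),
$$\|H-\Psi H\|_K\le2\kappa^{3/2}q^{k-1}\|U\|\,\|H\|_K .$$

The vector $u_i$ is supported on $B_i$, and Lemma 8.2 gives $\|u_i\|\le2\sqrt\kappa\,q^k$. Each row of $U$ has at most $s_k$ nonzero entries. Hence $\|U\|\le2(\kappa s_k)^{1/2}q^k$.

Suppose now that the partial correlations are nonnegative. Then $\Sigma$, $\Gamma_i$ and $u_i$ have nonnegative entries. The entries of $u_i$ are the regression coefficients of $X_i$ on $X_{B_i}$. So, for $y\in B_i$,
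$$\Sigma_{iy}=\sum_{z\in B_i}u_i(z)\Sigma_{zy}\ge u_i(y)\Sigma_{yy}\ge u_i(y)/\kappa_2 .$$
Thus $0\le U\le\kappa_2\Sigma$ entrywise, and $\|U\|\le\kappa$.

In both cases, $\|H-\Psi H\|_K\le\gamma_k\|H\|_K$. If $\gamma_k\le1/2$, then $\langle\Psi H,H\rangle\ge\frac12\|H\|_K^2$. Since $\hat J_i\to J_i$ in probability, the matrix of (5.1) converges to a nonsingular one. Lemma 2.1(b) then gives
$$\sqrt n\,\langle\Psi H,K(\check\theta_k)-K\rangle=n^{-1/2}\sum_jS_{\Psi H}(X^{(j)})+o_p(1).$$
The influence matrices of $\check\theta_k$ are therefore the $\Psi H$ with $H\in L$. They satisfy $\operatorname{dist}(\Psi H,L)\le\gamma_k\|H\|_K$ and $\|\Pi\Psi H\|_K\ge\frac12\|H\|_K$, and (2.3) gives the result. ∎

We now turn to the lemmas.

**Proof of Lemma 2.1.** (a) Given $X_{V\setminus P_i}$, the vector $X$ has mean $Q_iX$ and constant covariance. Hence
$$E[S_H\mid X_{V\setminus P_i}]=S_{Q_i^tHQ_i}.$$
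The map $H\mapsto S_H$ is an isometry, so $\Phi_i$ is an orthogonal projection. It annihilates $H-H^{(i)}$, whose score is a function of $X_{V\setminus P_i}$. The score of $H^{(i)}$ is a function of $X_{N_i}$. By the Markov property, its conditional expectation is a function of $X_{B_i}$. This gives the assertion on supports.

(b) The map $\Phi_i$ is injective on $\{H^{(i)}:H\in M\}$, so $\langle\Phi_iU,H\rangle$ is an inner product on that space. This gives the first assertion.

The local model is a regular minimal exponential family containing the true marginal law. The prior has a positive continuous density and a finite mean. The posterior mean therefore has the same first-order expansion as the maximum likelihood estimate: its error equals the inverse information applied to the mean score, up to $o_p(n^{-1/2})$. This is Theorem 8.3 in Chapter 6 of Lehmann and Casella [1998], as used in the proof of Theorem 3.1 of Li, Gao and Massam [2016].

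The scores of the nuisance block $C$ are all the centred quadratic forms in $X_{B_i}$. By (a), the residual of $S_{U^{(i)}}$ after projection on them is $S_{\Phi_iU}$. The efficient score for the protected entries is thus $U\mapsto S_{\Phi_iU}$, and the efficient information is $\langle\Phi_iU,H\rangle$. The stated influence matrix follows. ∎

**Lemma 8.1.** *Let $\mathbb G$ be an infinite, connected, vertex-transitive graph of degree $\Delta$ whose number of ends is not two. There is an integer $\ell$ such that, for every $k\ge1$ and every vertex $i$, at least $|B_i|/(\Delta+1)$ non-edges in $B_i\times B_i$ are joined by a walk of length at most $\ell$ whose interior vertices lie in $P_i$.*

**Proof.** Let $C$ be a nonempty clique. We first show that all components of $\mathbb G-C$ are infinite. By transitivity and König's lemma, every vertex lies on a doubly infinite geodesic. If the vertex were in a finite component, both halves of the geodesic would meet $C$. They would do so at vertices at distance at least two from each other, which is impossible.

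Now let $z\notin C$ be adjacent to a vertex of $C$. We claim that there is an integer $r\ge1$ for which one of the following holds.

(i) Every vertex outside $C$ that has a neighbour in $C$ can be reached from $z$ in at most $r$ steps in $\mathbb G-C$.

(ii) For every vertex $i$, some vertex $w$ with $d(i,w)\ge d(i,z)+2$ can be reached from $z$ in at most $r$ steps in $\mathbb G-C$.

If $\mathbb G$ has one end, then $\mathbb G-C$ is connected, and (i) holds.

Otherwise, there is a finite connected set $F$ such that $\mathbb G-F$ has at least three infinite components. The component $O$ of $z$ in $\mathbb G-C$ is infinite, so it contains vertices arbitrarily far from $C$. By transitivity, we may thus assume $F\subset O$. The clique $C$ lies in a single component of $\mathbb G-F$. Hence two infinite components $O_1,O_2$ of $\mathbb G-F$ avoid $C$. They are adjacent to $F$, so they lie in $O$.

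Put $h=\max_{f\in F}d(z,f)$, and choose $w_j\in O_j$ with $d(w_j,F)\ge h+2$. Any vertex $i$ lies outside one of the $O_j$. Every path from $i$ to the corresponding $w_j$ meets $F$, so
$$d(i,w_j)\ge d(i,F)+h+2\ge d(i,z)+2 .$$
This proves (ii). There are finitely many pairs $(C,z)$ up to automorphism, so one value of $r$ works for all of them.

Fix $x\in B_i$, and let $z$ be a neighbour of $x$ at distance $k-1$ from $i$. Let $C$ be the set of vertices of $B_i$ reachable from $z$ by a path of at most $r$ steps whose other vertices lie in $P_i$. Then $x\in C$.

Suppose that $C$ is a clique. Then some path of at most $r$ steps leads from $z$ to a vertex outside $N_i$ while avoiding $C$. In case (i), it ends at an outside neighbour of $x$, and in case (ii), it ends at $w$. The first vertex of this path outside $P_i$ belongs to $B_i$, hence to $C$. This is a contradiction.

So $C$ contains a non-edge $(x',y)$, which is joined through $z$ by a walk of the required kind with $\ell=2r$. We may take $x'$ equal or adjacent to $x$, because if $x$ belongs to no non-edge of $C$, it is adjacent to every other member of $C$. Each such pair arises from at most $\Delta+1$ vertices $x$, and the lemma follows. ∎

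**Lemma 8.2.** *If the vector $f$ is supported within distance $r\le k$ of $i$, then $\|Q_i^tf\|\le2\sqrt\kappa\,q^{k-r}\|f\|$.*

**Proof.** The vector $Q_i^tf=f-K\Gamma_if$ vanishes on $P_i$. It therefore minimizes $u^t\Sigma u$ among the vectors $u=f-Kh$ with $h$ supported on $P_i$.

Take $g$ from (8.1), with degree at most $k-r$ on $[\kappa_1,\kappa_2]$. Then $g(K)f=f-Kh$, where $h$ is supported within distance $k-1$ of $i$, and so on $P_i$. Hence
$$\|Q_i^tf\|^2/\kappa_2\le\|g(K)f\|^2/\kappa_1\le4q^{2(k-r)}\|f\|^2/\kappa_1 .\qquad∎$$
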